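\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\newtheorem{corollary}{COROLLARY}
\newtheorem{remark}{REMARK}
\numberwithin{equation}{section}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\allowdisplaybreaks

\begin{document}
\title{\Large\bf Limits of dimension reduction in model checking:\\
Running time and detection rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\noindent{\bf Abstract:} Dimension reduction-based tests for parametric
regressions are designed to work as though there were a single covariate. We ask
whether a fast test can do so uniformly over smooth multi-index alternatives.
Fix the number $p$ of covariates and the smoothness $s$, and allow $n^A$
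operations for a sample of size $n$. Assuming that worst-case lattice decoding
takes exponential quantum time, we show that the best detection rate is
$n^{-\kappa}$ with $\kappa$ of exact order $As\log p/p$, for large $p$ and
$1\le A\le\sqrt p$. Hence a rate that is free of $p$ costs $n^{cp/\log p}$
operations or more, although such rates are statistically possible. The lower
bound holds already for one index and a known design. It also applies to
estimation in the single-index model with normal errors. The matching upper
bound needs no hardness assumption. It comes from a test based on iterated
residual products, which does not estimate the indices and has a standard
normal null limit without bias. For large $p$ this test improves on the classical
rate $n^{-2s/(4s+p)}$ in nearly linear time.
}

\section{Introduction}

A parametric regression model has to be checked before it is used, and the check
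gets harder with every additional predictor. We consider the parametric
single-index model
\begin{equation}\label{null}
Y=g(\beta^\top X,\theta)+\varepsilon,\qquad E(\varepsilon|X)=0,
\end{equation}
with $X\in\R^p$ and a known function $g$. Tests of (\ref{null}) are commonly
divided into two groups. Global smoothing tests, such as those of Stute (1997)
and Stute and Zhu (2002), are sensitive to slowly varying departures but much
less so to oscillating ones. Local smoothing tests include those of H\"ardle and
Mammen (1993) and Zheng (1996), and the nonparametric generalized likelihood
ratio (NGLR) test of Fan, Zhang and Zhang (2001). With bandwidth $h$, they
detect departures of size $n^{-1/2}h^{-p/4}$. Balancing this with the
approximation error $h^s$ gives the uniform rate $n^{-2s/(4s+p)}$ over
departures of smoothness $s$; see Guerre and Lavergne (2002). The exponent is of
order $s/p$, which is the curse of dimensionality.

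Dimension reduction is meant to remove this curse when the departure depends on
a few indices:
\begin{equation}\label{alt}
Y=g(\beta^\top X,\theta)+m(B^\top X)+\varepsilon .
\end{equation}
Here $m$ is an unknown function and $B$ is an unknown $p\times q$ matrix. Guo,
Wang and Zhu (2016) estimate $B$ and $q$ and then smooth along the estimated
indices. Niu, Guo and Zhu (2015), the starting point of this paper, apply that
idea to the NGLR test, and remove its bias by using products of residuals. They
report the rate $n^{-1/2}h^{-1/4}$ of a one-dimensional problem. Tan and Zhu
(2019) extend the model-adaptive approach to a diverging $p$. These tests are
cheap: one pass of the index estimators of Xia et al.\ (2002) takes $O(n^2)$
operations, whatever $p$ is. Their local power theory, however, treats a
departure of fixed shape multiplied by a vanishing constant.

Results that are uniform over smooth $m$ also exist. Lavergne and Patilea (2008)
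come close to the one-dimensional testing rate, and Ga\"iffas and Lecu\'e (2007)
obtain the one-dimensional estimation rate. Both search over all directions,
and a sufficiently fine grid of directions has $n^{cp}$ points. It is natural to
ask whether one procedure can be both cheap and uniformly powerful and, if not,
how much a cheap procedure gains from the structure (\ref{alt}).

We answer both questions, under a worst-case hardness assumption for lattices.
Let $n^{-\kappa^*(p,A)}$ be the best uniform detection rate among all tests that
use $n^{A+o(1)}$ operations. For large fixed $p$ we prove that
\begin{equation}\label{main}
\frac13\,\frac{As\log_2p}{p}\ \le\ \kappa^*(p,A)\ \le\ C\,\frac{As\log_2p}{p},
\qquad 1\le A\le\sqrt p .
\end{equation}
The constant $C$ depends only on the hardness assumption, and the left
inequality does not use that assumption. Thus dimension reduction lowers the
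effective dimension from $p$ to a multiple of $p/(A\log p)$, and no further,
even when $q=1$. The right inequality covers every way of estimating or avoiding
$B$.

The closest earlier lower bounds let the dimension tend to infinity. Song, Zadik
and Bruna (2021) and Li, Zadik and Zampetakis (2024) use the continuous learning
with errors problem of Bruna et al.\ (2021) to show that periodic single-index
functions cannot be learned in time polynomial in $p$. Damian et al.\ (2024)
give sharp results in the same regime for restricted classes of algorithms. None
of these excludes a procedure with cost $C(p)n^2$ and error $C(p)n^{-c}$ for an
arbitrary factor $C(p)$, which is what the usual fixed-$p$ theory seeks.
Brakerski et al.\ (2013) and Gama et al.\ (2016) transfer lattice hardness to
noisy linear equations in few unknowns. An $N$-dimensional lattice is then
encoded in a secret of at least order $N\log N$ bits, and the factor $\log N$
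leaves nothing when $p$ is fixed. Our reduction uses secrets of $O(N)$ bits.
Related in spirit are Brakerski, Stephens-Davidowitz and Vaikuntanathan (2021),
who obtain an exponent with a similar logarithm for average-case $k$-SUM, and the
exponential-time reductions of Aggarwal et al.\ (2023).

Several tools are borrowed. The pairing scheme in our test is that of Blum,
Kalai and Wasserman (2003) for noisy parities; see also Wagner (2002) and, for
arbitrary input distributions, Kalai, Mansour and Verbin (2008). Enlarging a
sample by forming random sums is due to Lyubashevsky (2005). From Regev (2009)
we take the alternation between decoding and quantum sampling, and the recovery
of a secret coordinate by coordinate. We run his iteration along a tower of
random sublattices, of the kind used by Khot (2005). Responses are simulated
through a signed kernel, in the spirit of Lou, Bresler and Pananjady (2024).

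Section~2 formulates the problem and constructs the test. Section~3 gives its
null distribution and power, followed by the lower bound. The regularity
conditions and all proofs are in the Appendix.

\section{Test statistic construction}

\subsection{Hypotheses, cost and detection exponent}

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, where
$X\in[0,1]^p$. Write $\mu(x)=E(Y|X=x)$ and $\varepsilon=Y-\mu(X)$. Let $\|\cdot\|$
be the norm of $L_2(P_X)$ and $|\cdot|$ the Euclidean norm. The regression
functions allowed by (\ref{null}) form a family $\G$, whose members we simply
denote by $g$. For $s>0$ put $r=\lceil s\rceil$. The H\"older class
$\mathcal H_q(s,L)$ consists of the functions on $\R^q$ whose partial
derivatives of orders $0,\ldots,r-1$ are bounded by $L$, those of order $r-1$
being H\"older continuous with exponent $s-r+1$ and constant $L$. We test
\begin{align*}
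H_0:\ &\mu\in\G\qquad\text{against}\\
H_1(\rho):\ &\mu(x)=g(x)+m(B^\top x),\quad g\in\G,\ m\in\mathcal H_q(s,L),\
B^\top B=I_q,\quad \inf_{g'\in\G}\|\mu-g'\|\ge\rho .
\end{align*}
The errors are restricted only by $E\varepsilon^2\le M$. The design $P_X$, the
family $\G$, the numbers $p,q,s,L,M$ and the level $\alpha\in(0,1)$ stay fixed as
$n\to\infty$. Constants supplied to an algorithm are taken to be rational.

A test has {\it cost exponent} $A\ge1$ if it is a randomized algorithm that takes
$n^{A+o(1)}$ steps on a random access machine. It receives the data to
$\lceil\log^2n\rceil$ binary places; a higher power of $\log n$ would change
nothing. A test {\it attains the exponent} $\kappa$ if
\begin{equation}\label{attain}
\limsup_{n\to\infty}\ \sup_{H_0}P(\text{reject})\ \le\ \alpha\ <\
\liminf_{n\to\infty}\ \inf_{H_1(n^{-\kappa})}P(\text{reject}).
\end{equation}
Let $\kappa^*(p,A)$ be the supremum of the exponents attained with cost exponent
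$A$. Requirement (\ref{attain}) is weak, which strengthens the lower bound. The
test below has power tending to one.

\subsection{Iterated residual products}\label{sec:test}

A local smoothing test multiplies the residuals of observations that are close
in all $p$ coordinates, and such pairs are rare. We match one block of
coordinates at a time, and then match the pairs again. Choose an integer $a$
with $1\le a\le p$, split the coordinates into $a$ blocks of size at most
$\lceil p/a\rceil$, and set
\begin{equation}\label{tuning}
k=\lceil 8Aa\rceil,\qquad p_*=\lceil p/a\rceil+k2^a(4s+q),\qquad
h=n^{-A/p_*},\qquad T=\lceil n^A\rceil .
\end{equation}

{\it Step 1: smoothing onto a grid.} Let $\ell_0,\ldots,\ell_{r-1}$ be the
Lagrange polynomials for the nodes $0,\ldots,r-1$. Define $K(u-j)=\ell_j(u)$ for
$0\le u<1$, and $K=0$ elsewhere. Let $\K$ be the $p$-fold product of $K$.
Interpolation reproduces polynomials of degree less than $r$, so
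\begin{equation}\label{interp}
\sum_{z\in\Z^p}\K(x/h-z)\psi(hz)=\psi(x)+O(h^s)
\end{equation}
uniformly in $x$ and in $\psi$ from a H\"older class of order $s$. Given a fit
$\hat g\in\G$ with residuals $\hat e_i=y_i-\hat g(x_i)$, put
\[
\nu(z)=\frac1n\sum_{i=1}^n\hat e_i\,\K(x_i/h-z),\qquad
W=1+\sum_{z\in\Z^p}|\nu(z)| .
\]
At most $r^pn$ of the values $\nu(z)$ are nonzero.

{\it Step 2: forming a list.} A {\it draw} is a pair made of a label in $\Z^p$
and a sign. With probability $|\nu(z)|/W$ it is $(z,\operatorname{sign}\nu(z))$.
With the remaining probability $1/W$ it has label $0$ and a fair random sign. An
{\it item} $(Z,U)$ is obtained from $k$ independent draws by adding their labels
and multiplying their signs. Generate $T$ items independently.

{\it Step 3: pairing.} In round $j=1,\ldots,a$, sort the items into cells
according to the $j$th block of their labels. Order each cell at random, pair
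consecutive items, and discard the last item if it is unpaired. Replace each
pair $(Z,U)$, $(Z',U')$ by the item $(Z-Z',UU')$.

After $a$ rounds all labels are zero. If the remaining signs are
$U_1,\ldots,U_{T_a}$, the test statistic is
\begin{equation}\label{Rn}
R_n=\frac1{\sqrt{T_a}}\sum_{j=1}^{T_a}U_j ,
\end{equation}
with $R_n=0$ when $T_a=0$. We reject $H_0$ if $R_n$ exceeds the $1-\alpha$
quantile of $N(0,1)$. The three steps require only sorting and binary search, so
the cost exponent is $A$. They use an upper bound $q$ on the number of indices,
but no estimate of $B$ and no knowledge of $P_X$.

The construction is best understood through the Fourier transform of $\nu$. A
departure with few indices forces one Fourier coefficient to be large, at an
unknown frequency. Each round of pairing roughly squares this coefficient. Once
all labels are zero the frequency no longer matters, and the coefficient is the
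mean of the signs.

\section{Theoretical results}

\subsection{Limiting null distribution}

\begin{theorem}\label{th:null}
Under conditions (C1)--(C3) in the Appendix, $R_n\Rightarrow N(0,1)$ uniformly
over $H_0$.
\end{theorem}

The limit has no bias term and involves no nuisance function, even with
heteroscedastic errors and a singular design. This form of the Wilks phenomenon
is produced by the randomization in Step~2, which makes the signs almost exactly
fair under $H_0$.

\subsection{Power study}

\begin{theorem}\label{th:power}
Under conditions (C1)--(C3), there is a constant $C_*$ such that $R_n\to\infty$
in probability, uniformly over $H_1(C_*n^{-As/p_*})$.
\end{theorem}

More rounds make the blocks smaller but weaken the signal. The best number of
rounds is about $\log_2(p/A)$.

\begin{corollary}\label{co:upper}
Under conditions (C1)--(C3),
\[
\kappa^*(p,A)\ge(1-o(1))\,\frac{As\log_2(p/A)}{p},
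\]
where the term $o(1)$ depends only on $s$, $q$ and $p/A$, and vanishes as
$p/A\to\infty$.
\end{corollary}

Already for $A=1$ this exceeds the classical exponent $2s/(4s+p)$ by a factor of
about $\frac12\log_2p$. The gain appears only for large $p$, and we make no claim
about finite samples.

\begin{remark}\label{re:free}
Without a limit on time, the dimension disappears from the exponent. Take
$h^{2s+q/2}=n^{-1/6}$, and reject when the Fourier transform of $\nu$ exceeds
$n^{-1/5}$ in modulus somewhere on a grid of mesh $n^{-2}$. By
Lemma~\ref{le:fourier}, this test attains every $\kappa<s/(12s+3q)$, with cost
exponent $2p+1$. The obstruction established next is therefore computational.
\end{remark}

\subsection{The cost of a faster rate}

A lattice $\Lambda\subset\R^N$ is the set of integer combinations of $N$ linearly
independent vectors. Let $\lambda_1(\Lambda)$ be the length of its shortest
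nonzero vector. In the {\it bounded distance decoding} problem
$\mathrm{BDD}_\gamma$, $0<\gamma<1/2$, one is given a basis of $\Lambda$ and a
point $t$ within distance $\gamma\lambda_1(\Lambda)$ of $\Lambda$, and must find
the lattice point closest to $t$. As usual, the input is rational and its length
is polynomial in $N$. An algorithm solves the problem if it succeeds with
probability at least $2/3$ on every input.

The next theorem turns a test into a decoder. It uses no hardness assumption.

\begin{theorem}\label{th:red}
There is an absolute constant $C_0$ with the following property. Assume (C1),
(C4) and (C5). Suppose that a test with cost exponent $A$ attains an exponent
$\kappa\in(0,s]$, and put $F=2\lceil2/\kappa\rceil+\lceil2p/s\rceil$. Then a
quantum algorithm solves $\mathrm{BDD}_{1/(6F)}$ in time $O(2^{C_0cN})$, where
\[
c=\frac{As\log_2(6F)}{\kappa p}.
\]
It suffices that the power requirement in (\ref{attain}) holds for the
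alternatives $\mu(x)=g_0(x)+m(b^\top x)$ with one index and $N(0,1)$ errors
independent of $X$, where $g_0$ is the function in (C4).
\end{theorem}

The statistical dimension $p$ is fixed here, while the lattice dimension $N$ grows
in proportion to $\log n$. To draw a conclusion about tests we use the following
assumption.

\medskip
\noindent{\bf Assumption (L).} {\it There is $c_0>0$ such that, for every fixed
$\gamma$, no quantum algorithm solves $\mathrm{BDD}_\gamma$ in time
$O(2^{c_0N})$.}
\medskip

Assumption (L) is unproved. By Lyubashevsky and Micciancio (2009), it holds if
approximating $\lambda_1(\Lambda)$ within a factor $\sqrt N$ takes exponential
quantum time in the worst case. Exponential hardness for all polynomial factors
is a common conjecture in lattice-based cryptography.

\begin{theorem}\label{th:main}
Suppose that (L) holds, and let $C=\max(1,3C_0/c_0)$. There is $p_0=p_0(s,q,c_0)$
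such that the following statements hold for $p\ge p_0$.

(i) Under (C1), (C4) and (C5), for every $A\ge1$,
\[
\min\{\kappa^*(p,A),s\}\le C\,\frac{As\log_2p}{p}.
\]

(ii) Under (C1)--(C5), both inequalities in (\ref{main}) hold.
\end{theorem}

By part (i), any exponent that is free of $p$, such as the one-dimensional
exponent $2s/(4s+1)$, requires $A$ to be at least of order $p/\log p$. By
Remark~\ref{re:free}, some such exponent is attained with $A$ of order $p$. We do
not know how to close this last factor $\log p$, which concerns values of $A$
outside the range of (\ref{main}).

\begin{remark}
Theorem~\ref{th:main} says nothing against power results for a departure of fixed
shape. It shows that, for large $p$, no test of quadratic cost can have a
one-dimensional rate uniformly. The hard departures are
$\eta\cos(2\pi\omega^\top x)$ with small $\eta$ and large $|\omega|$. The proof
uses the level of the test for errors distributed as
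$N(0,1)+\eta\cos(2\pi U)$, with $U$ uniform. It therefore does not cover tests
that are valid only for exactly normal errors.
\end{remark}

For estimation there is no such restriction: the error law may be known exactly.

\begin{corollary}\label{co:est}
Suppose that (L) holds, that $p\ge p_0$, and that $X$ has a density as in (C4).
Let $Y=\mu(X)+\varepsilon$, where $\mu(x)=m(b^\top x)$, $m\in\mathcal H_1(s,L)$,
$|b|=1$, and $\varepsilon\sim N(0,1)$ is independent of $X$. Let $\hat\mu$ be an
estimator that can be computed and evaluated at $n$ points in $n^{A+o(1)}$ steps.
If $\kappa\le\min(1/2,s)$ and $\sup_{m,b}P(\|\hat\mu-\mu\|>n^{-\kappa})\to0$, then
$\kappa\le3CAs\log_2p/p$.
\end{corollary}

\section*{Appendix. Proofs of theorems}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We use the following conditions.
\begin{itemize}
\item[(C1)] $X\in[0,1]^p$, and the error law ranges over all laws with
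$E(\varepsilon|X)=0$ and $E\varepsilon^2\le M$, where $M\ge2$.
\item[(C2)] For some $L'$, every $g\in\G$ agrees on $[0,1]^p$ with a function
$m_g(b_g^\top x)$, where $|b_g|=1$ and $m_g\in\mathcal H_1(s,L')$.
\item[(C3)] The fitted values of $\hat g\in\G$ can be computed in $n^{1+o(1)}$
steps, and $n^{-1}\sum_i|\hat g(x_i)-\mu(x_i)|=O_p(n^{-1/4})$ uniformly over
$H_0$.
\item[(C4)] $X$ has a bounded density $f$. Both $f$ and some $g_0\in\G$ can be
evaluated on $[0,1]^p$ to $j$ binary places in time polynomial in $j$.
\item[(C5)] The set $\{(g-g_0)/\|g-g_0\|:\ g\in\G,\ \|g-g_0\|>0\}$ is relatively
compact in $L_2(P_X)$.
\end{itemize}

\begin{remark}
Conditions (C2) and (C3) serve the test $R_n$, and (C4) and (C5) serve the lower
bound. All five hold for a linear model with coefficients in a ball, the
constrained least squares fit and a uniform design. Condition (C5) also holds for
a compact identifiable parametrization that is continuously differentiable in
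$L_2(P_X)$, with linearly independent partial derivatives at $g_0$.
\end{remark}

Unless they are called absolute, constants may depend on all the fixed
quantities, including $p$. We first treat $R_n$. Rounding changes the residuals
and the right side of (\ref{interp}) by less than any power of $n$, and the rounded
$x_i$ are functions of the $x_i$. It has no effect on the arguments and is
omitted from the notation. Put
\[
\zeta=h^{2s+q/2},\qquad
\chi_\omega(x)=\sum_z\K(x/h-z)e^{\mathrm i\omega^\top z},\qquad
\hat\nu(\omega)=\sum_z\nu(z)e^{\mathrm i\omega^\top z}
=\frac1n\sum_{i=1}^n\hat e_i\chi_\omega(x_i).
\]
The choice (\ref{tuning}) has $p_*\ge16A(4s+q)$, and hence $\zeta\ge n^{-1/32}$.

\begin{lemma}\label{le:fourier}
Assume (C1)--(C3), $h\to0$ and $\zeta\ge n^{-1/6}$. There are constants $C_*$ and
$W_0$ such that, with probability tending to one uniformly, $W\le W_0$ and
\[
\max_\omega|\hat\nu(\omega)|\le n^{-1/5}\ \text{ under }H_0,\qquad
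\max_\omega|\hat\nu(\omega)|\ge\zeta\ \text{ under }H_1(C_*h^s).
\]
\end{lemma}

\noindent{\it Proof of Lemma~\ref{le:fourier}.}
Write $\hat e_i=\varepsilon_i+\Delta(x_i)$ with $\Delta=\mu-\hat g$. Since
$\Delta$ is bounded, Chebyshev's inequality gives the bound on $W$. Note also
that $h^{4s+1}\ge\zeta^2\ge n^{-1/3}$.

The function $\chi_\omega(x)$ is bounded, and it is periodic and
$O(1/h)$-Lipschitz in $\omega$. Let $\varepsilon_i'$ be
$\varepsilon_i1\{|\varepsilon_i|\le n^{1/4}\}$ minus its conditional mean given
$x_i$. Then $E|\varepsilon_i-\varepsilon_i'|\le2Mn^{-1/4}$. Apply Hoeffding's
inequality to the $\varepsilon_i'$, given the design, with a union bound over an
$n^{-2}$-net of $[0,2\pi]^p$. This yields
\begin{equation}\label{noise}
\max_\omega\Big|\frac1n\sum_{i=1}^n\varepsilon_i\chi_\omega(x_i)\Big|
=O_p(n^{-1/4}\sqrt{\log n}).
\end{equation}
Together with (C3), it proves the claim under $H_0$.

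Now assume $H_1(C_*h^s)$, and let $\|\cdot\|_n$ be the empirical $L_2$ norm. By
(C2) and the entropy bound for H\"older classes on an interval, $\G$ has an
$h^s$-net in the supremum norm with $\exp\{O(1/h)\}$ elements. By Hoeffding's
inequality,
\[
\big|\,\|\mu-g\|_n^2-\|\mu-g\|^2\big|=O_p((nh)^{-1/2})=o_p(h^{2s})
\]
simultaneously for all $g$ in the net. Hence $\|\Delta\|_n\ge(C_*-3)h^s$ with
probability tending to one.

The function $\Delta$ is a sum of three H\"older functions, each of at most $q$
indices, and in this form it is defined on all of $\R^p$. Multiply each of the
three links by a fixed smooth cutoff equal to one on the ball of radius
$r\sqrt p$, and extend it periodically. By Jackson's theorem it is within
$O(h^s)$ of a trigonometric polynomial with $O(h^{-q})$ terms. By Parseval's
identity and the Cauchy--Schwarz inequality, the moduli of the coefficients sum
to $O(h^{-q/2})$. We obtain $\psi(x)=\sum_jc_je^{\mathrm i\omega_j^\top x}$ with
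\[
\sum_j|c_j|\le C'h^{-q/2},\qquad \sup_{[0,r]^p}|\psi-\Delta|=O(h^s).
\]
For $x\in[0,1]^p$, the grid points $hz$ that contribute to (\ref{interp}) lie in
$[0,r]^p$. Therefore
\[
\sum_jc_j\chi_{h\omega_j}(x)=\sum_z\K(x/h-z)\psi(hz)=\Delta(x)+O(h^s).
\]
Multiplying by $\Delta(x)$ and averaging over the design points gives
\[
C'h^{-q/2}\max_j\Big|\frac1n\sum_{i=1}^n\Delta(x_i)\chi_{h\omega_j}(x_i)\Big|
\ge\|\Delta\|_n^2-C''h^s\|\Delta\|_n .
\]
The constants $C'$ and $C''$ do not depend on $C_*$. For large $C_*$ the maximum
is thus at least $2\zeta$, and (\ref{noise}) finishes the proof. $\Box$

\begin{lemma}\label{le:pair}
Let at most $T$ complex numbers $v_i$, with $|v_i|=1$ and sum $S$, be divided into
at most $\Gamma$ cells. Pair them as in Step~3, and let $S'$ be the sum of
$v_i\bar v_j$ over the pairs. Then $ES'$ is real, and
\[
ES'\ge\frac{|S|^2}{2T}-\Gamma,\qquad E|S'-ES'|^2\le5T .
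\]
\end{lemma}

\noindent{\it Proof of Lemma~\ref{le:pair}.}
A cell with $l\ge2$ elements and sum $S_c$ contributes
\[
\lfloor l/2\rfloor\,\frac{|S_c|^2-l}{l(l-1)}\ \ge\ \frac{|S_c|^2}{2l}-1
\]
to $ES'$. A cell with $l=1$ contributes $0$, which obeys the same lower bound.
Summing over the cells and using the Cauchy--Schwarz inequality gives the first
claim. Sampling four, or two, elements of a cell without replacement differs from
sampling with replacement by at most $6/l$, or $1/l$, in total variation. So the
products from two pairs in one cell have covariance at most $16/l$ in modulus.
The variance from the cell is at most $l/2+(l/2)^2\,16/l\le5l$, and different
cells are independent. $\Box$

\medskip
In every round the labels lie in a cube of side $O(1/h)$. So there are at most
$\Gamma=O(h^{-\lceil p/a\rceil})$ cells. Since $T\ge h^{-p_*}$, we have
\begin{equation}\label{small}
\Gamma/T=O(\zeta^{2k2^a}),\qquad T^{-1/2}\le h^{1/2}\zeta^{k2^a},\qquad
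T_a\ge2^{-a}T-\Gamma\to\infty .
\end{equation}
Let $E^*$ denote expectation given the data. A draw $(Z,U)$ satisfies
$E^*[U1\{Z=z\}]=\nu(z)/W$. An item of Step~2 therefore satisfies
\begin{equation}\label{item}
E^*[Ue^{\mathrm i\omega^\top Z}]=\{\hat\nu(\omega)/W\}^k .
\end{equation}

\noindent{\it Proof of Theorem~\ref{th:null}.}
Work on the event of Lemma~\ref{le:fourier}. For an item of Step~2 put
$\pi_k(z)=E^*[U1\{Z=z\}]$. By (\ref{item}) and Parseval's identity,
$\sum_z\pi_k(z)^2\le n^{-2k/5}$. The support of $\pi_k$ has $O(h^{-p})$ points,
and $h^{-p}\le n^{Aa}$ because $p_*\ge p/a$. Hence
\[
T\sum_z|\pi_k(z)|=O(n^{A+Aa/2-8Aa/5})=o(1).
\]
Replacing $U$ by an independent fair sign changes the law of $(Z,U)$ by
$\frac12\sum_z|\pi_k(z)|$ in total variation. We may thus make this replacement
in all $T$ items. The pairing does not look at the signs, and the final signs are
products over disjoint sets of items. Given the labels and the pairing, they are
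then independent and fair. The result follows from (\ref{small}) and the central
limit theorem. $\Box$

\medskip
\noindent{\it Proof of Theorem~\ref{th:power}.}
Condition on data in the event of Lemma~\ref{le:fourier}, and choose $\omega$ with
$|\hat\nu(\omega)|\ge\zeta$. Let $S_j$ be the sum of
$v=Ue^{\mathrm i\omega^\top Z}$ over the items present after $j$ rounds. By
(\ref{item}), $|S_0|/T\ge(\zeta/W_0)^k-O_p(T^{-1/2})$. Pairing items with values
$v$ and $v'$ produces an item with value $v\bar v'$. Lemma~\ref{le:pair} gives
\[
\operatorname{Re}S_{j+1}/T\ge\tfrac12(|S_j|/T)^2-\Gamma/T-O_p(T^{-1/2}).
\]
By (\ref{small}), all the error terms are $o_p(\zeta^{k2^a})$. By induction there
are constants $c_j>0$ such that $\operatorname{Re}S_j/T\ge c_j\zeta^{k2^j}$ for
$1\le j\le a$, with probability tending to one. After the last round the labels
vanish, so $S_a=\sum_jU_j$. Consequently
$R_n\ge S_a/\sqrt T\ge c_ah^{-1/2}\to\infty$. $\Box$

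\medskip
\noindent{\it Proof of Corollary~\ref{co:upper}.}
Theorems~\ref{th:null} and~\ref{th:power} give $\kappa^*(p,A)\ge As/p_*$. With
$u=p/A$ large, take $a=\lfloor\log_2(u/\log^3u)\rfloor$. Then
\[
p_*/A\le u/a+1+9a2^a(4s+q)=(1+o(1))\,u/\log_2u .\qquad\Box
\]

We turn to Theorem~\ref{th:red}; the notation of Section~\ref{sec:test} is no
longer used. Write $\ee(u)=\exp(2\pi\mathrm iu)$. The dual of a lattice $\Lambda$
is $\Lambda^*=\{v:v^\top y\in\Z\text{ for all }y\in\Lambda\}$. The discrete
Gaussian law $D_{\Lambda^*,\sigma}$ gives each $v\in\Lambda^*$ a probability
proportional to $\exp(-\pi|v|^2/\sigma^2)$. Comparing volumes shows that
\begin{equation}\label{pack}
\#\{y\in\Lambda:|y|\le u\ell\}\le(2u+1)^N\qquad\text{if }\lambda_1(\Lambda)\ge\ell .
\end{equation}
The only quantum step is the following published result.

\begin{lemma}[Regev, 2009, Lemma 3.14 and its proof]\label{le:regev}
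There are an absolute constant $c_1>0$ and a polynomial-time quantum algorithm
with the following property. It is given a basis of $\Lambda\subset\R^N$, a
number $\delta<\lambda_1(\Lambda)/2$, and an oracle that returns the closest
lattice point to any point within distance $\delta$ of $\Lambda$. Its output is
within $O(2^{-c_1N})$ in total variation of $D_{\Lambda^*,\sigma}$, where
$\sigma=\sqrt{N/2}/\delta$.
\end{lemma}

Fix a test as in Theorem~\ref{th:red}. From now on $N$ is large, and all limits
are as $N\to\infty$. Let $Q$ be the smallest prime with $Q^p\ge(6F)^N$, and put
\begin{equation}\label{par}
J=\lceil2/\kappa\rceil,\qquad \eta=\tfrac12L(2\pi Q)^{-s},\qquad
n=\lceil(2/\eta)^{1/\kappa}\rceil .
\end{equation}
By the definition of $F$, Bertrand's postulate and $\kappa\le s$,
\begin{equation}\label{sizes}
F\ge2J+1,\qquad F^2\ge16Jp/s,\qquad \eta^J=O(n^{-2}),\qquad Q+n^A=O(2^{cN}).
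\end{equation}
Closest lattice points can be found deterministically in time $2^{2N+o(N)}$
(Micciancio and Voulgaris, 2013). By enlarging $C_0$, we may therefore assume that
$c$ is smaller than any given absolute constant. In particular, $e^{-N}\le n^{-2}$.

The next three lemmas share one setting. Let $\Lambda'\subset\Lambda$ be lattices
with $\Lambda/\Lambda'\cong\Z_Q^p$, and let $u_1,\ldots,u_p\in\Lambda$ represent a
basis of the quotient. Suppose that
\begin{equation}\label{setting}
\lambda_1(\Lambda)\ge3F\delta,\qquad \sigma=\frac{\sqrt{2N}}{F\delta},\qquad
t\in\Lambda'+\sum_{i=1}^pw_iu_i+d,\qquad |d|\le\delta .
\end{equation}
We shall find $w\in\Z_Q^p$ by applying the test to data simulated from $t$ and
from samples of $D_{\Lambda'^*,\sigma}$.

A {\it guess} consists of a coordinate $j\le p$, a value $b\in\Z_Q$ and a shift
$w'\in\Z_Q^p$, with residues represented by integers. It is {\it wrong} if
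$b\ne w_j$. It is {\it good} if $b=w_j$ and $w+w'$ is congruent modulo $Q$ to a
vector $\omega\in\Z^p$ with
\begin{equation}\label{good}
Q/(4F)\le|\omega|\le Q/(2F).
\end{equation}
Given a guess, draw independently $v\sim D_{\Lambda'^*,\sigma}$, an integer $I$
uniform on $\{0,\ldots,Q-1\}$, and $\xi\in\R^p$ with density proportional to
$\exp\{-\pi Q^2|\xi|^2/(4N)\}$. With $\mathbf 1_j$ the $j$th unit vector, put
\[
X_0=(v^\top u_1,\ldots,v^\top u_p)^\top+\frac IQ\mathbf 1_j,\qquad
X=(X_0+\xi)\bmod1,\qquad
\Theta=v^\top t+\frac{bI}Q+w'^\top X_0 .
\]
Let $f_k$ be the density on $[0,1)^p$ of the complex measure
$E[\ee(k\Theta);X\in dx]$.

\begin{lemma}\label{le:phase}
Uniformly in $x$ and in integers $k$ with $|k|\le J$,
\[
f_k(x)=\begin{cases}
e^{-\pi k^2\tau}\,\ee(k\omega^\top x)+O(e^{-N})&\text{for a good guess},\\
1\{k=0\}+O(e^{-N})&\text{for a wrong guess},
\end{cases}
\]
where $\tau=\sigma^2|d|^2+4N|\omega|^2/Q^2\le3N/F^2$.
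\end{lemma}

\noindent{\it Proof of Lemma~\ref{le:phase}.}
The bound on $\tau$ follows from (\ref{setting}) and (\ref{good}). For a wrong
guess let $\omega=w+w'$. By Poisson summation, $E\,\ee(v^\top z)=\Phi(z)/\Phi(0)$
for $z\in\R^N$, where the function
$\Phi(z)=\sum_{y\in\Lambda'}\exp(-\pi\sigma^2|y+z|^2)$ is $\Lambda'$-periodic. By
independence, the Fourier coefficient of $f_k$ at $l\in\Z^p$ is
\begin{equation}\label{coef}
E\,\ee(k\Theta-l^\top X)=e^{-4\pi N|l|^2/Q^2}\cdot1\{l_j\equiv k(b+w_j')\}\cdot
\frac{\Phi\big(kd+\sum_i(k\omega_i-l_i)u_i\big)}{\Phi(0)},
\end{equation}
where congruences are modulo $Q$.

We have $|kd|\le\lambda_1(\Lambda)/2$ and $\sigma\lambda_1(\Lambda)\ge4\sqrt N$. So
$|y+kd|\ge|y|/2$ for nonzero $y\in\Lambda$. Grouping these $y$ into shells of
width $\lambda_1(\Lambda)$ and using (\ref{pack}),
\[
\sum_{y\in\Lambda\setminus\{0\}}e^{-\pi\sigma^2|y+kd|^2}
\le\sum_{i\ge1}(2i+3)^Ne^{-4\pi Ni^2}\le e^{-N}.
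\]
In particular $1\le\Phi(0)\le1+e^{-N}$. As $l$ runs through the residue classes,
the cosets $\Lambda'+\sum_i(k\omega_i-l_i)u_i$ partition $\Lambda$. The last factor
in (\ref{coef}) therefore equals
$e^{-\pi k^2\sigma^2|d|^2}1\{l\equiv k\omega\}$ plus an error that depends only on
the class of $l$. The moduli of these errors, one for each class, sum to at most
$2e^{-N}$.

Every class contains a point $l_0$ with all coordinates in $[-Q/2,Q/2]$. The first
factor in (\ref{coef}) is at most one at $l_0$, and its sum over the rest of the
class is $O(e^{-\pi N})$. So the errors contribute $O(e^{-N})$ to the absolute sum
of the Fourier coefficients.

It remains to consider the main term, on the class $l\equiv k\omega$. There the
indicator in (\ref{coef}) equals $1\{k(b-w_j)\equiv0\}$. For a good guess it is
one, $l_0=k\omega$, and the main term at $l_0$ is $e^{-\pi k^2\tau}$. For a wrong
guess it vanishes unless $k=0$, because $Q$ is a prime larger than $J$. When $k=0$
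we have $l_0=0$, with main term one. Summing the Fourier series completes the
proof. $\Box$

\medskip
We now turn $\Theta$ into a response with a normal error. Let $\varphi$ be the
$N(0,1)$ density, and define the Hermite polynomials by
$\varphi(y-u)=\varphi(y)\sum_{i\ge0}u^i\mathit{He}_i(y)/i!$. For a trial value
$\tilde\tau\in[0,3N/F^2]$ define the real functions
\[
\psi_i(\Theta)=2^{-i}\sum_{l=0}^i\binom il
e^{\pi(i-2l)^2\tilde\tau}\,\ee((i-2l)\Theta),\qquad
P(y|\Theta)=\varphi(y)\sum_{i=0}^J\frac{\eta^i\psi_i(\Theta)\mathit{He}_i(y)}{i!}.
\]
By (\ref{sizes}), $\pi J\tilde\tau\le sN/p$. Also $\eta=O(e^{-2sN/p})$, since
$6F>e^2$. Hence
\begin{equation}\label{pos}
\eta^ie^{\pi k^2\tilde\tau}\le(\eta e^{\pi J\tilde\tau})^i=O(e^{-sN/p})
\qquad\text{for }1\le i\le J,\ |k|\le i .
\end{equation}
Thus $1/2\le P(y|\Theta)/\varphi(y)\le3/2$ for $|y|\le N$. Given $(X,\Theta)$, draw
$Y_0$ from the density proportional to $P(y|\Theta)1\{|y|\le N\}$, by rejection
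sampling from $\varphi$.

\begin{lemma}\label{le:sim}
Let $X'$, $U'$ and $\varepsilon'$ be independent, with $X'$ uniform on $[0,1]^p$,
$U'$ uniform on $[0,1]$ and $\varepsilon'\sim N(0,1)$. In total variation, the law
of $(X,Y_0)$ is within $O(n^{-2})$ of the law of

(i) $(X',\ \eta\cos(2\pi\omega^\top X')+\varepsilon')$, if the guess is good and
$|\tilde\tau-\tau|\le n^{-2}$;

(ii) $(X',\ \eta\cos(2\pi U')+\varepsilon')$, if the guess is wrong, for every
$\tilde\tau$.
\end{lemma}

\noindent{\it Proof of Lemma~\ref{le:sim}.}
We have $\int P(y|\Theta)dy=1$ and $\int_{|y|>N}|P(y|\Theta)|dy=O(e^{-N})$. Up to
$O(e^{-N})$ in $L_1$, the density of $(X,Y_0)$ is therefore obtained from
$P(y|\Theta)$ by replacing each $\ee(k\Theta)$ with $f_k(x)$. Apply
Lemma~\ref{le:phase}. By (\ref{pos}), its error terms contribute $O(e^{-N})$.

In case (i), $e^{\pi k^2(\tilde\tau-\tau)}=1+O(n^{-2})$. By the binomial theorem,
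the main terms turn $\psi_i$ into $\cos^i(2\pi\omega^\top x)+O(n^{-2})$. In case
(ii) they turn $\psi_i$ into its constant term, which is
$\int_0^1\cos^i(2\pi u)du$. Finally, for $|u|\le\eta$, the Cauchy--Schwarz
inequality and the orthogonality of the Hermite polynomials give
\[
\int\Big|\varphi(y-u)-\varphi(y)\sum_{i=0}^J\frac{u^i\mathit{He}_i(y)}{i!}\Big|dy
\le\Big(\sum_{i>J}\frac{\eta^{2i}}{i!}\Big)^{1/2}=O(n^{-2}).
\]
Use this with $u=\eta\cos(2\pi\omega^\top x)$ in case (i), and average it over
$u=\eta\cos(2\pi U')$ in case (ii). $\Box$

\begin{lemma}\label{le:coset}
In the setting (\ref{setting}), let the inputs have length polynomial in $N$, and
let $H$ be polynomial in $N$. Given independent samples of
$D_{\Lambda'^*,\sigma}$, a classical randomized algorithm finds $w$ with error
probability at most $2^{-H}$. It uses $O(2^{C_1cN})$ steps and samples, where $C_1$
is absolute.
\end{lemma}

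\noindent{\it Proof of Lemma~\ref{le:coset}.}
Fix a guess and a trial value, and let $\bar f$ be an upper bound for $f$.
Generate $(X,Y_0)$, keep it with probability $f(X)/\bar f$, and record
$(X,g_0(X)+Y_0)$. Repeat until there are $n$ observations. The acceptance
probability is bounded away from zero. By Lemma~\ref{le:sim}, the resulting sample
is within $O(1/n)$ in total variation of a sample with design density $f$ from the
model
\[
\text{(i)}\ \ Y=g_0(X)+\eta\cos(2\pi\omega^\top X)+\varepsilon',\qquad
\text{or}\qquad
\text{(ii)}\ \ Y=g_0(X)+\eta\cos(2\pi U')+\varepsilon',
\]
according to the case. Stop each rejection step after $N^2$ attempts, and compute
real numbers to $N^3$ binary places. This is possible by (C4). It changes the law
of the rounded sample by $o(1)$, because the models have bounded densities and
$\log^2n=O(N^2)$.

Model (ii) belongs to $H_0$: its error is independent of $X$, with mean zero and
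variance at most $2$. We claim that model (i) belongs to $H_1(n^{-\kappa})$. The
link $u\mapsto\eta\cos(2\pi|\omega|u)$ is in $\mathcal H_1(s,L)$, by (\ref{par}) and
$|\omega|\le Q$. Put $\phi_\omega(x)=\cos(2\pi\omega^\top x)$. Since
$|\omega|\ge Q/(4F)\to\infty$, the Riemann--Lebesgue lemma shows that
$\|\phi_\omega\|^2\to1/2$ and that $\phi_\omega\to0$ weakly in $L_2(P_X)$. As the
$\phi_\omega$ are bounded, their inner products with the elements of the relatively
compact set in (C5) tend to zero uniformly. Projecting orthogonally to $g-g_0$, we
get
\[
\inf_{g\in\G}\|g_0+\eta\phi_\omega-g\|^2\ge\eta^2(1/2-o(1))\ge\eta^2/4\ge n^{-2\kappa},
\]
which proves the claim.

By (\ref{attain}), there are constants $\alpha_0<\alpha_1$ such that the test
rejects the simulated sample with probability at most $\alpha_0$ in case (ii), and
at least $\alpha_1$ in case (i). Let $j$ and $b$ take all values. Let $\tilde\tau$
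run over a grid of mesh $n^{-2}$, and let $w'$ run over a grid in $\Z_Q^p$ of mesh
$\lfloor Q/(16F\sqrt p)\rfloor$. The latter grid has $O(1)$ points and, whatever $w$
is, contains a shift for which (\ref{good}) holds. There are $O(QNn^2)$
combinations in all.

For each combination, run the test on $O(H+N)$ independent simulated samples.
Declare $w_j=b$ if, for some $w'$ and $\tilde\tau$, the rejection frequency exceeds
$(\alpha_0+\alpha_1)/2$. If $b\ne w_j$, every combination falls under case (ii). If
$b=w_j$, at least one falls under case (i). Hoeffding's inequality and a union
bound give error probability at most $2^{-H}$. The cost is $Qn^{A+2+o(1)}$ times a
polynomial in $N$, and (\ref{sizes}) gives the stated bound. $\Box$

\medskip
\noindent{\it Proof of Theorem~\ref{th:red}.}
Let $\Lambda_0$ be the given lattice. The algorithm of Lenstra, Lenstra and
Lov\'asz (1982) determines $\lambda_1(\Lambda_0)$ within a factor $2^N$. By trying
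$O(N)$ values and keeping the closest lattice point found, we may assume that we
know $\ell\in[\lambda_1(\Lambda_0)/2,\lambda_1(\Lambda_0)]$.

{\it A tower of sublattices.} For $i=0,\ldots,N-1$, let $\Lambda_{i+1}$ be the
kernel of a uniformly random homomorphism from $\Lambda_i$ to $\Z_Q^p$. The
homomorphism is onto except with probability at most $Q^{p-N}$. Suppose that
$\lambda_1(\Lambda_i)\ge F^i\ell$. By (\ref{pack}), $\Lambda_i$ has at most $(3F)^N$
nonzero points shorter than $F^{i+1}\ell$. None of them lies in $Q\Lambda_i$,
because $Q\ge F$. So each lies in the kernel with probability
$Q^{-p}\le(6F)^{-N}$. With probability $1-o(1)$ we therefore have, at every level,
\[
\Lambda_i/\Lambda_{i+1}\cong\Z_Q^p,\qquad \lambda_1(\Lambda_i)\ge F^i\ell .
\]
Linear algebra modulo $Q$ gives a basis of $\Lambda_{i+1}$ and generators
$u_1,\ldots,u_p$ of the quotient, with coefficients at most $Q$ in the basis of
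$\Lambda_i$. All these vectors have descriptions of length polynomial in $N$.

Put $\delta_i=(F/2)^i\ell/(3F)$. Then
\begin{equation}\label{radii}
\lambda_1(\Lambda_i)\ge2^i\cdot3F\delta_i,\qquad
\frac{\sqrt{N/2}}{\delta_{i+1}}=\frac{\sqrt{2N}}{F\delta_i},\qquad
\delta_0\ge\frac{\lambda_1(\Lambda_0)}{6F}.
\end{equation}

{\it Decoders along the tower.} For $i=N,N-1,\ldots,0$ we build a deterministic
procedure $\mathcal D_i$ that finds the closest point of $\Lambda_i$ to a target
within distance $\delta_i$. The polynomial-time algorithm of Babai (1986) finds a
lattice point within $2^{N/2}$ times the optimal distance. Since
$(2^{N/2}+1)\delta_N<\lambda_1(\Lambda_N)$, it can serve as $\mathcal D_N$.

Suppose that $\mathcal D_{i+1}$ is available. Use it as the oracle in
Lemma~\ref{le:regev} to obtain samples of $D_{\Lambda_{i+1}^*,\sigma}$ with
$\sigma=\sqrt{N/2}/\delta_{i+1}$. By (\ref{radii}), these are the samples required
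by Lemma~\ref{le:coset} for $\Lambda=\Lambda_i$, $\Lambda'=\Lambda_{i+1}$ and
$\delta=\delta_i$. Draw and store, once and for all, the samples and random bits
for one run of that algorithm. On a target $t$, the procedure $\mathcal D_i$
computes $w$ from the stored data and returns
\[
\sum_{j=1}^pw_ju_j+\mathcal D_{i+1}\Big(t-\sum_{j=1}^pw_ju_j\Big).
\]
If $w$ is correct, the new target is within $\delta_i\le\delta_{i+1}$ of
$\Lambda_{i+1}$, and the output is the closest point of $\Lambda_i$.

{\it Error probability.} Every target that occurs is the original one or an oracle
query from Lemma~\ref{le:regev}, shifted by at most $N$ vectors $\sum_jw_ju_j$. So
all targets can be written with $H'$ bits, for a polynomial $H'$ in $N$ that does
not depend on the stored data. Take $H=H'+N$ in Lemma~\ref{le:coset}. With exact
Gaussian samples, a union bound shows that the stored data give the correct $w$
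for all admissible targets of this length simultaneously, except with probability
$2^{-N}$. On that event $\mathcal D_i$ is a valid oracle, also for queries in
superposition. The inexact samples add $O(2^{(C_1c-c_1)N})$ to the error at each
level. Since we may assume $C_1c<c_1/2$, the total error over the $N$ levels is
$o(1)$. By (\ref{radii}), $\mathcal D_0$ then solves the given instance of
$\mathrm{BDD}_{1/(6F)}$.

{\it Running time.} Each $\mathcal D_i$ calls $\mathcal D_{i+1}$ only once, so it
takes $O(N2^{C_1cN})$ steps. The construction uses $O(N2^{C_1cN})$ Gaussian samples,
and each of them needs polynomially many calls to a decoder. Simulating a random
access machine by a reversible circuit raises its cost to at most an absolute
power. The total time is thus $O(2^{C_0cN})$ for an absolute constant $C_0$. The
power of the test was used only for model (i) in the proof of
Lemma~\ref{le:coset}, which gives the last assertion of the theorem. $\Box$

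\medskip
\noindent{\it Proof of Theorem~\ref{th:main}.}
If (i) fails, some test with cost exponent $A$ attains a rational $\kappa$ with
$CAs\log_2p/p<\kappa<s$. Then $\kappa\ge s/p$, so $F\le6p/s+3$, and $6F\le p^2$ once
$p$ is large in terms of $s$. In Theorem~\ref{th:red} we get
$C_0c\le2C_0/C<c_0$, which contradicts (L).

For (ii), let $A\le\sqrt p$. For large $p$ the bound in (i) is less than $s$, which
gives the right inequality in (\ref{main}). The left one follows from
Corollary~\ref{co:upper}, since $p/A\ge\sqrt p$. $\Box$

\medskip
\noindent{\it Proof of Corollary~\ref{co:est}.}
Take $\G=\{0\}$, so that (C5) is trivial. Given $2n$ or $2n+1$ observations, compute
$\hat\mu$ from the first $n$. Reject $H_0$ if
\[
V_n=\frac1n\sum_{i=n+1}^{2n}y_i\operatorname{sign}\hat\mu(x_i)>n^{-2/5}.
\]
Given $\hat\mu$, the variance of $V_n$ is $O(1/n)$, and under $H_0$ its mean is zero.
So the level tends to zero. Under a single-index alternative with normal errors
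and $\|\mu\|\ge(2n+1)^{-\kappa/3}$, the conditional mean is at least
\[
\int|\mu|\,dP_X-2\|\hat\mu-\mu\|\ge\|\mu\|^2/L-2n^{-\kappa}
\]
with probability tending to one. This exceeds a positive multiple of $n^{-1/3}$, so
the power tends to one. The test has cost exponent $A$ and meets the requirement of
Theorem~\ref{th:red} with exponent $\kappa/3$. The argument for
Theorem~\ref{th:main}(i) gives $\kappa/3\le CAs\log_2p/p$. $\Box$

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Aggarwal, D., Bennett, H., Brakerski, Z., Golovnev, A., Kumar, R., Li, Z.,
Peters, S., Stephens-Davidowitz, N. and Vaikuntanathan, V. (2023). Lattice problems
beyond polynomial time. {\it Proc. STOC}. arXiv:2211.11693.
\item Babai, L. (1986). On Lov\'asz' lattice reduction and the nearest lattice point
problem. {\it Combinatorica} 6, 1--13.
\item Blum, A., Kalai, A. and Wasserman, H. (2003). Noise-tolerant learning, the
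parity problem, and the statistical query model. {\it J. ACM} 50, 506--519.
\item Brakerski, Z., Langlois, A., Peikert, C., Regev, O. and Stehl\'e, D. (2013).
Classical hardness of learning with errors. {\it Proc. STOC}.
\item Brakerski, Z., Stephens-Davidowitz, N. and Vaikuntanathan, V. (2021). On the
hardness of average-case $k$-SUM. {\it Proc. RANDOM}. arXiv:2010.08821.
\item Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE.
{\it Proc. STOC}.
\item Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024).
Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
\item Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio
statistics and Wilks phenomenon. {\it Ann. Statist.} 29, 153--193.
\item Ga\"iffas, S. and Lecu\'e, G. (2007). Optimal rates and adaptation in the
single-index model using aggregation. {\it Electron. J. Statist.} 1, 538--573.
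\item Gama, N., Izabach\`ene, M., Nguyen, P. Q. and Xie, X. (2016). Structural lattice
reduction: generalized worst-case to average-case reductions and homomorphic
cryptosystems. {\it Proc. EUROCRYPT}.
\item Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric
specification testing in regression models. {\it Econometric Theory} 18, 1139--1171.
\item Guo, X., Wang, T. and Zhu, L. (2016). Model checking for parametric
single-index models: a dimension reduction model-adaptive approach.
{\it J. R. Statist. Soc. B} 78, 1013--1035.
\item H\"ardle, W. and Mammen, E. (1993). Comparing nonparametric versus parametric
regression fits. {\it Ann. Statist.} 21, 1926--1947.
\item Kalai, A. T., Mansour, Y. and Verbin, E. (2008). On agnostic boosting and
parity learning. {\it Proc. STOC}.
\item Khot, S. (2005). Hardness of approximating the shortest vector problem in
lattices. {\it J. ACM} 52, 789--808.
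\item Lavergne, P. and Patilea, V. (2008). Breaking the curse of dimensionality in
nonparametric testing. {\it J. Econometrics} 143, 103--122.
\item Lenstra, A. K., Lenstra, H. W. and Lov\'asz, L. (1982). Factoring polynomials
with rational coefficients. {\it Math. Ann.} 261, 515--534.
\item Li, S., Zadik, I. and Zampetakis, M. (2024). On the hardness of learning one
hidden layer neural networks. arXiv:2410.03477.
\item Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient
reductions between some statistical models. arXiv preprint.
\item Lyubashevsky, V. (2005). The parity problem in the presence of noise, decoding
random linear codes, and the subset sum problem. {\it Proc. RANDOM}.
\item Lyubashevsky, V. and Micciancio, D. (2009). On bounded distance decoding,
unique shortest vectors, and the minimum distance problem. {\it Proc. CRYPTO}.
\item Micciancio, D. and Voulgaris, P. (2013). A deterministic single exponential
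time algorithm for most lattice problems based on Voronoi cell computations.
{\it SIAM J. Comput.} 42, 1364--1391.
\item Niu, C., Guo, X. and Zhu, L. (2015). Enhancements of nonparametric generalized
likelihood ratio test: bias-correction and dimension reduction. arXiv preprint.
\item Regev, O. (2009). On lattices, learning with errors, random linear codes, and
cryptography. {\it J. ACM} 56, Article 34. arXiv:2401.03703.
\item Song, M. J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of
learning single periodic neurons. {\it Proc. NeurIPS}.
\item Stute, W. (1997). Nonparametric model checks for regression.
{\it Ann. Statist.} 25, 613--641.
\item Stute, W. and Zhu, L. (2002). Model checks for generalized linear models.
{\it Scand. J. Statist.} 29, 535--545.
\item Tan, F. and Zhu, L. (2019). Adaptive-to-model checking for regressions with
diverging number of predictors. {\it Ann. Statist.} 47, 1960--1994.
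\item Wagner, D. (2002). A generalized birthday problem. {\it Proc. CRYPTO}.
\item Xia, Y., Tong, H., Li, W. K. and Zhu, L. (2002). An adaptive estimation of
dimension reduction space. {\it J. R. Statist. Soc. B} 64, 363--410.
\item Zheng, J. X. (1996). A consistent test of functional form via nonparametric
estimation techniques. {\it J. Econometrics} 75, 263--289.
\end{list}
}
\end{document}
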